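# Using the Back Button Optimally without Knowing the Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feuerverger and Rosenthal (2002) use the "back" button to steer a Markov chain to a prescribed limiting distribution. Their method needs the transition probabilities and two-way links, and they ask whether it can be made more efficient. We remove both requirements and attain the best possible efficiency. Our algorithm, BACKCOUNT, replaces the Hastings ratio by one counter per page. On every finite irreducible chain it has an explicit stationary distribution, an error of order $1/t$, and an acceptance rate arbitrarily close to the best of any strategy. From it we build a single strategy which, on every irreducible countable chain, achieves the target and idles no more often than the best strategy designed for that chain.

## 1. Introduction.

Feuerverger and Rosenthal (2002), building on the browsing model of Fagin et al. (2001), consider a user who at each step may do nothing, go back, or follow a random link. They ask whether this user can spend a prescribed fraction $f(x)$ of the time at each page $x$. Their BACKMET algorithm treats the back button as the rejection step of the Metropolis-Hastings algorithm (Metropolis et al., 1953; Hastings, 1970). They leave open what happens for general chains on infinite spaces, what happens when $f$ is not bounded away from 0, and whether fewer idle steps would suffice.

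BACKMET also inherits two limitations from Metropolis-Hastings. It must know the transition probabilities $p(x,y)$. It also rejects every link with $p(y,x)=0$, so its convergence theorem requires the Metropolis-Hastings chain, and not just the original chain, to be irreducible. Both limitations matter on the Web, where most links are one-way and a user cannot see which pages point to the current one.

We therefore ask the following question. Suppose the user knows $f$, but knows nothing about the chain except that it is irreducible. Can $f$ still be achieved, and at what cost in efficiency?

We shall introduce the BACKCOUNT algorithm, which decides whether to go back by comparing the time already spent at the two pages. On a finite space, the current page and the counters have an exact product-form stationary distribution (Theorem 4). With $N$ pages and conductance $\Phi$, the error at time $t$ is of order $N/(\Phi t)$, up to logarithmic factors not involving $t$ (Theorem 6). The error of Metropolis-Hastings is typically of order $t^{-1/2}$. After polynomial time, BACKCOUNT also accepts nearly as often as any strategy can (Theorem 9).

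We shall then prove (Theorem 13) that **for each $f$ on a countable space, one strategy achieves $f$ on every irreducible chain, with the smallest fraction of idle steps possible for that chain.** On countable spaces this answers all three questions above.

BACKCOUNT is a self-repelling walk, in the tradition of Amit et al. (1983) and Wang and Landau (2001). Gibbs stationary distributions for such walks on the symmetric lattice appear in Horváth et al. (2012). The cancellation behind Theorem 4 is the one used there and in event-chain Monte Carlo (Michel et al., 2014; see Eberle and Lörler, 2025). Our observation is that it survives when an unknown directed chain supplies the proposals. The resulting energy is then a smoothed dual of the problem of maximising the acceptance rate.

The self-repelling samplers of Doshi et al. (2023), Hu et al. (2025), and Ding and Anantharam (2026) reduce the sampling error, the last to nearly order $1/t$, but they start from known transition probabilities. So does the non-reversible algorithm of Bierkens (2016). Lee et al. (2019) sample directed graphs, using known or estimated in-degrees together with jumps to previously visited pages. General learning methods (e.g. Cheung, 2019) control the frequencies of unknown finite systems at rate about $t^{-1/2}$, by estimating the whole transition matrix. Our strategies never estimate a transition probability.

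## 2. Formal Definitions.

Let $\mathcal X=\{1,2,\ldots\}$ be finite or countable, with at least two pages. Let $p(x,y)$ be irreducible transition probabilities, and let $f$ be any probability function on $\mathcal X$.

The history stack $H_n$ has top entry $X_n$, with $\ell(H_n)$ entries below it, and $H_0=\langle1\rangle$. The step *taken at* $X_n$ is one of the following.

(i) Idle, leaving the stack unchanged.

(ii) Go back, removing the top entry (allowed if $\ell(H_n)>0$).

(iii) *Click*, adding an entry drawn from $p(X_n,\cdot)$.

A *strategy* chooses among these, using the whole past and extra randomness. It is *blind* if its definition does not involve $p$. It *achieves* $f$ if, with probability 1, $\frac1n\#\{i<n:X_i=x\}\to f(x)$ for all $x$.

To measure efficiency, fix $\beta_1,\beta_2\in[-2,2]$, and define the *score*
$$\sigma_n=\beta_1\,\#\{\text{clicks in the first $n$ steps}\}+\beta_2\,\ell(H_n).$$
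The choice $(\beta_1,\beta_2)=(2,-1)$ counts the steps which are not idle. The choice $(0,1)$ counts the clicks which have not been undone.

For a non-negative array, write $|\cdot|$ for the sum of its entries. A *circulation* is a summable $c:\mathcal X^2\to[0,\infty)$ with $\sum_yc(x,y)=\sum_yc(y,x)$ for all $x$. A *flow* is a pair $(a,c)$, where $a:\mathcal X\to[0,\infty)$ is summable and $c$ is a circulation with $c(x,y)\le a(x)p(x,y)$. Here $a$ represents the frequency of clicks, and $c$ the frequency of clicks which are kept. The *load* of the flow at $y$ is
$$a(y)+\sum_x\big[a(x)p(x,y)-c(x,y)\big].$$
The flow is *feasible* if its load is at most $f$ everywhere. For a probability function $\pi$, let
$$A(\pi)=\sup\{|c|:(\pi,c)\text{ is a flow}\}.$$
Finally, let
$$V=\sup\{\beta_1|a|+\beta_2|c|:(a,c)\text{ is feasible}\}.$$

These are analogues of the linear programs for Markov decision processes (e.g. Derman, 1970). They bound all strategies, including those which know $p$ and go back arbitrarily far.

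**Proposition 1.** *(a) If a strategy achieves $f$, then $\limsup\sigma_n/n\le V$ with probability 1.*

*(b) Suppose a strategy clicks infinitely often, and the pages from which it clicks have limiting distribution $\pi$. Then with probability 1, the ratio of $\ell(H_n)$ to the number of clicks has $\limsup$ at most $A(\pi)$.*

**Proof.** Among the first $n$ steps, let $nf_n(x)$ count those taken at $x$, let $na_n(x)$ count the clicks from $x$, and let $nb_n(x,y)$ count the clicks from $x$ to $y$. Let $nc_n(x,y)$ count the adjacent pairs $(x,y)$ in $H_n$. Then $c_n\le b_n$. Each undone click to $y$ uses one step at $y$, so
$$a_n(y)+\sum_x\big[b_n(x,y)-c_n(x,y)\big]\le f_n(y).$$
By the strong law for martingales, $b_n(x,y)-a_n(x)p(x,y)\to0$.

By Scheffé's lemma, $f_n\to f$ in $\ell^1$. The row sums of $c_n$ are at most $a_n\le f_n$, and they differ from the column sums by at most $2/n$ in $\ell^1$. Hence $(a_n,c_n)$ is relatively compact in $\ell^1$. Every limit point is a flow, and is feasible by Fatou's lemma. Since $\sigma_n/n=\beta_1|a_n|+\beta_2|c_n|$, part (a) follows.

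For (b), divide the counts by the number of clicks instead of by $n$. Then $a_n\to\pi$, and the same argument shows that every limit point is a flow $(\pi,c)$. ∎

## 3. The BACKCOUNT Algorithm.

Let $S\subseteq\mathcal X$ be a finite set of $N\ge2$ pages, such that the restriction of $p$ to $S$ is irreducible. (Until Section 7 the reader may take $S=\mathcal X$.) Let $\pi$ be a positive probability function on $S$, with minimum $\pi_*$. Let $\theta:S\to\mathbf R$ be given *thresholds*, and put $\bar\theta=\max|\theta|$. For $u\in\mathbf R^S$, define
$$d_{xy}(u)=\theta(y)+u(x)-u(y),\qquad 
\alpha(d)=\begin{cases}1,&d\ge0,\\(1-d)^{-2},&d<0.\end{cases}$$

Below, each $Z$ denotes a new independent exponential variable of mean 1. Every page $x\in S$ has a counter $u(x)$, initially equal to $Z/\pi(x)$. Starting anywhere in $S$, BACKCOUNT repeats the following, where $x$ is the current page.

(a) Credit $x$ with $Z$ units of time, and add the same $Z$, divided by $\pi(x)$, to $u(x)$.

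(b) Click, arriving at some page $y$.

(c) If $y\in S$, keep the click with probability $\alpha(d_{xy}(u))$. In all other cases, go back.

In words, the user tends to go back when the new page has had more than its share of time, compared with the old page. The rule is blind. It resembles threshold accepting (Dueck and Scheuer, 1990) and the backpressure rule of Kanoria and Qian (2020).

We use the credited time $t$ as a clock, so the clicks form a Poisson process of rate 1. Let $W_t$ be the page being credited at time $t$, let $L_t(x)$ be the total credit of $x$, and let $K_t$ be the number of kept clicks. Then
$$u_t(x)=u_0(x)+L_t(x)/\pi(x).\tag{1}$$
As is usual for Metropolis-Hastings, rejected pages receive no credit. We return to counting every step in Corollary 10 and Section 7.

## 4. The Stationary Distribution.

Only differences of counters matter, so we regard $u$ as a point of $\mathcal U=\mathbf R^S/\{\text{constants}\}$. Let $du$ be Lebesgue measure in the coordinates $(u(x)-u(z))_{x\ne z}$, multiplied by $\prod_x\pi(x)$. It does not depend on the choice of $z$.

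Let $\psi(d)=1+d$ for $d\ge0$, and $\psi(d)=1/(1-d)$ for $d<0$. Thus $\psi'=\alpha$ and $d_+\le\psi(d)\le1+d_+$. Put $w(x,y)=\pi(x)p(x,y)$, and define
$$F(u)=\sum_{x,y\in S}w(x,y)\,\psi(d_{xy}(u)),\qquad \mu(x,du)=\pi(x)\,e^{-F(u)}\,du.$$
We also need the conductance and the mean deviation,
$$\Phi=\min_{\emptyset\ne E\subsetneq S}\frac{w(E,S\setminus E)}{\min[\pi(E),1-\pi(E)]},\qquad D(u)=\min_{m\in\mathbf R}\sum_x\pi(x)\,|u(x)-m|.$$
By irreducibility, $0<\Phi\le1$. Write $\operatorname{osc}u=\max u-\min u$, and note that $\operatorname{osc}u\le D(u)/\pi_*$.

**Lemma 2.** *For all $u$,*
$$\sum_{x,y\in S}w(x,y)\,(u(x)-u(y))_+\ge\Phi D(u).\tag{2}$$
*Hence $F\ge\Phi D-\bar\theta$. Also, $\int e^{-\xi D(u)}du\le(2/\xi)^{N-1}$ for $\xi>0$. In particular, $\mu$ is finite.*

**Proof.** Let $E_s=\{x:u(x)>s\}$. The left side of (2) equals
$$\int w(E_s,S\setminus E_s)\,ds\ \ge\ \Phi\int\min[\pi(E_s),1-\pi(E_s)]\,ds\ =\ \Phi D(u).$$
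The minimum defining $D(u)$ is attained at a median $m=u(z)$, so
$$e^{-\xi D(u)}\le\sum_z\prod_{x\ne z}e^{-\xi\pi(x)|u(x)-u(z)|}.$$
The term indexed by $z$ has integral $\pi(z)(2/\xi)^{N-1}$. ∎

The next lemma contains the basic cancellation. Bounds of this type for non-reversible processes are due to Wu (2000). For bounded measurable $h$ on $S\times\mathcal U$, let
$$T^h_t\varphi(x,u)=\mathbf E_{x,u}\Big[e^{\int_0^th(W_s,u_s)\,ds}\,\varphi(W_t,u_t)\Big].$$
Let $\Lambda(h)$ be the supremum of
$$\sum_x\pi(x)h(x,u)\varphi(x)^2-\frac12\sum_{x,y}w(x,y)\,\alpha(d_{xy}(u))\,(\varphi(x)-\varphi(y))^2\tag{3}$$
over $u\in\mathcal U$ and over $\varphi\in\mathbf R^S$ with $\sum_x\pi(x)\varphi(x)^2=1$.

**Lemma 3.** *The norm of $T_t^h$ on $L^2(\mu)$ is at most $e^{t\Lambda(h)}$.*

**Proof.** Write $\alpha_{xy}=\alpha(d_{xy}(u))$. While $W_s=x$, the counter $u(x)$ grows at speed $1/\pi(x)$, and $W_s$ jumps to $y\in S$ at rate $p(x,y)\alpha_{xy}$. Hence $F(u_t)-F(u_0)=\int_0^tb(W_s,u_s)\,ds$, where $b$ is the bounded function given by
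$$\pi(x)\,b(x,u)=\frac{\partial F}{\partial u(x)}=\sum_y\big[w(x,y)\alpha_{xy}-w(y,x)\alpha_{yx}\big].\tag{4}$$
Multiplication by $e^{-F/2}$ is an isometry from $L^2(\mu)$ onto $\mathcal H=L^2(\pi\times du)$. It carries $T^h_t$ to $T_t^{h+b/2}$, so it suffices to bound the latter operator on $\mathcal H$.

The shifts $R_t\varphi(x,u)=\varphi(x,\,u+t\delta_x/\pi(x))$ form a unitary group on $\mathcal H$. Define a bounded operator on $\mathcal H$ by
$$J\varphi(x,u)=\sum_{y\in S}p(x,y)\alpha_{xy}\big[\varphi(y,u)-\varphi(x,u)\big]+\big(h+\tfrac12b\big)(x,u)\,\varphi(x,u).$$
Then $T_t^{h+b/2}$ is the semigroup obtained by adding $J$ to the generator of $R_t$. Indeed, paths with no jumps give the semigroup obtained by adding the multiplication terms of $J$. Splitting the expectation by the number of jumps gives the Dyson-Phillips series for the remaining terms (Engel and Nagel, 2000, Chapter III).

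By (4), for each fixed $u$,
$$\sum_x\pi(x)\,b(x,u)\,\varphi(x)^2=\sum_{x,y}w(x,y)\alpha_{xy}\big[\varphi(x)^2-\varphi(y)^2\big].$$
It follows that $\sum_x\pi(x)\varphi(x)J\varphi(x)$ is exactly the expression (3). Thus $\langle\varphi,J\varphi\rangle\le\Lambda(h)\|\varphi\|^2$, and so $\|e^{sJ}\|\le e^{s\Lambda(h)}$ for $s\ge 0$. The Trotter formula $T_t^{h+b/2}=\lim_n(R_{t/n}e^{tJ/n})^n$ now gives the result. ∎

**Theorem 4.** *The measure $\mu$, once normalised, is stationary for $(W_t,u_t)$. In stationarity, the current page has distribution exactly $\pi$ and is independent of the counters.*

**Proof.** Since $\Lambda(0)=0$, the transition operator $T=T_t^0$ is a contraction on $L^2(\mu)$. Since $T1=1$,
$$\|T^*1-1\|^2=\|T^*1\|^2-\|1\|^2\le0.$$
Hence $T^*1=1$, which is stationarity. ∎

The unknown probabilities $p(x,y)$ therefore affect the stationary law of the counters, but not that of the page.

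## 5. The Rate of Convergence.

The user cannot start from $\mu$, since $\mu$ depends on $p$. However, the initial counters of Section 3 are close enough. Let
$$B=1+2\bar\theta+\log(1/\pi_*)+N\log(4/\Phi).$$

**Lemma 5.** *For every starting page, every $t\ge0$, and every bounded measurable $h$,*
$$\mathbf E\,e^{\Phi D(u_t)/2}\le e^B,\qquad \mathbf E\,e^{\int_0^th(W_s,u_s)\,ds}\le e^{B+t\Lambda(h)}.$$

**Proof.** Integrating out the additive constant shows that $u_0$ has density $e^{-Q(u)}$ with respect to $du$, where $Q(u)=\sum_x\pi(x)(u(x)-\min u)$. Since $\psi(d)\le1+d_+$, we have $F\le1+\bar\theta+Q$. Hence the initial law is at most $C_0\,\mu$, where $C_0=e^{1+\bar\theta}/\pi_*$.

By Theorem 4, the law at time $t$ is also at most $C_0\,\mu$. By Lemma 2, the first expectation is then at most $C_0e^{\bar\theta}(4/\Phi)^{N-1}\le e^B$. By Lemmas 2 and 3, the second is at most
$$C_0\langle1,T^h_t1\rangle_\mu\le C_0e^{\bar\theta}(2/\Phi)^{N-1}e^{t\Lambda(h)}\le e^{B+t\Lambda(h)}.\qquad∎$$

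**Theorem 6.** *For every starting page and all $t,s>0$,*
$$\mathbf P\left(\sum_{x\in S}\Big|\frac{L_t(x)}t-\pi(x)\Big|>\frac{8(B+s)}{\Phi\,t}\right)\le e^{-s}.$$

**Proof.** By (1), the function $v=u_t-u_0$ has $\pi$-mean $t$. Hence
$$\sum_x|L_t(x)-t\pi(x)|=\sum_x\pi(x)|v(x)-t|\le2D(v)\le2D(u_t)+2D(u_0).$$
By Lemma 5 and the Cauchy-Schwarz inequality, $\mathbf E\exp\big(\frac\Phi8\sum_x|L_t(x)-t\pi(x)|\big)\le e^B$. Now apply Markov's inequality. ∎

**Remarks.**

1. Let $p$ be simple random walk on any strongly connected directed graph with out-degrees at most $\Delta$. Let $\pi$ be uniform and $\theta=0$. Then $\Phi\ge2/(N\Delta)$, so $O(\Delta N^2\log N/\epsilon)$ clicks give error $\epsilon$. The uncontrolled walk may need exponentially many clicks just to reach a given page.

2. The factor $N/\Phi$ cannot be avoided in general, even if $p$ is known. Let $\pi$ be uniform and $p(x,y)=(1-\epsilon)\mathbf 1_{x=y}+\epsilon/N$, so that $\epsilon/2\le\Phi\le\epsilon$. A click finds a new page with probability at most $\epsilon$. Every strategy therefore needs of order $N/\Phi$ clicks to see half of the pages.

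One might hope to do without the counters. Call a strategy *shallow* if, like BACKMET and BACKCOUNT, it clicks between any two back steps. Say that it *uses $b$ bits* if it has a memory with $2^b$ states, and its actions and memory updates depend only on that memory, the current page, the time, and fresh randomness. The next result shows that of order $N$ bits are needed to avoid exponential delay.

**Proposition 7.** *Consider a blind shallow strategy which uses $b$ bits, on $3m+1$ pages. There is an irreducible chain, with all positive transition probabilities at least $1/2$, on which the strategy visits every page within $n$ steps with probability at most $n2^{b-m}$.*

**Proof.** Call the pages $x_0,\ldots,x_m$ and $(i,0),(i,1)$ for $0\le i<m$, where $x_0$ is the starting page. Choose $\omega\in\{0,1\}^m$ uniformly. For $i<m$, page $x_i$ leads to $(i,0)$ or $(i,1)$ with equal probabilities. Page $(i,\omega_i)$ leads to $x_{i+1}$. The *wrong* page $(i,1-\omega_i)$ leads to $x_0$, as does $x_m$.

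After clicking from a wrong page, a shallow strategy is confined to that page and $x_0$ until it next clicks from $x_0$. So if it reaches $x_m$, then after its last preceding click from $x_0$ it never clicked from a wrong page. Nor did it go back beyond that copy of $x_0$.

Now start the strategy at $x_0$ at a fixed time, with a fixed memory state. Averaged over $\omega$, it makes such a passage with probability at most $2^{-m}$. This is because its first click from $(i,0)$ or $(i,1)$ precedes any observation which depends on $\omega_i$. Summing over the $n$ times and $2^b$ memory states bounds the average success probability by $n2^{b-m}$. Hence the bound holds for some $\omega$. ∎

## 6. Comparison with the Metropolis-Hastings Algorithm.

The acceptance rate of Metropolis-Hastings is the mass of the circulation $\min[w(x,y),w(y,x)]$. It is thus at most $A(\pi)$, and may be far smaller. On a directed cycle of length at least 3 with uniform $\pi$, it is 0 while $A(\pi)=1$. We now show that BACKCOUNT nearly attains $A(\pi)$.

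We shall use the following condition, in which $M_0$ is a sufficiently large absolute constant. No attempt is made to optimise exponents.

(C1) $\quad M\ge\max(M_0,\ 1/\pi_*,\ 1/\Phi,\ \bar\theta)$, and $M^{30}\le t\le e^M$.

Note that (C1) implies $N\le M$ and $B\le M^2$. Let $\Gamma=\{u\in\mathcal U:\operatorname{osc}u\le3M^4\}$.

Suppose that each click earns a *reward*, which depends on its two pages, on the current $u\in\mathcal U$, and on whether the click is kept. Let $r(x,u)$ be the mean reward of a click from $x$. Let $G(x)$ be the total reward of the clicks from $x$ up to time $t$. The next lemma says that every page sees a fair sample of the counters.

**Lemma 8.** *Assume (C1), and suppose that rewards are at most $M^5$ in absolute value when $u\in\Gamma$. Then with probability at least $1-3e^{-M}$, we have $u_s\in\Gamma$ for all $s\le t$, every page of $S$ receives credit,*
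$$\Big|\frac{G(x)}{\pi(x)\,t}-\frac1t\int_0^tr(x,u_s)\,ds\Big|\le\frac1M,\qquad x\in S,\tag{5}$$
*and, with the counters evaluated at the time of each click,*
$$\sum_{\text{kept clicks }x\to y}\big(u(x)-u(y)\big)\le\big(N-\tfrac12\big)t.\tag{6}$$

**Proof.** By Lemma 5, $D(u_s)\le2M(M^2+2M)$ at all integer times $s\le t$, except with probability $(t+1)e^{-2M}\le2e^{-M}$. Since $D(u_s)$ is 1-Lipschitz in $s$, we then have $D(u_s)\le3M^3$, and hence $u_s\in\Gamma$, for all $s\le t$.

On this event, $|u_t(x)-u_0(z)-t|\le6M^4$ for all $x$ and $z$, because the $\pi$-mean of the counters grows by exactly $t$. In particular, every page receives credit. Following the changes in $u_s(W_s)$ shows that the left side of (6) equals
$$\sum_x\big[u_t(x)-u_0(x)\big]-\big[u_t(W_t)-u_0(W_0)\big]\le(N-1)t+6(N+1)M^4.$$
This proves (6).

For (5), we may set all rewards to zero when $u\notin\Gamma$. Fix $z\in S$, and let
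$$h(x,u)=\big(\mathbf 1_{x=z}/\pi(z)-1\big)\,r(z,u).$$
Then $|h|\le M^6$, and $\sum_x\pi(x)h(x,u)=0$ for every $u$. Let $\varphi$ be as in (3), with $\pi$-mean $m$. Then
$$\Big|\sum_x\pi h\varphi^2\Big|=\Big|\sum_x\pi h\,(\varphi-m)(\varphi+m)\Big|\le2M^6\operatorname{osc}\varphi.$$
By (2) and the Cauchy-Schwarz inequality,
$$\sum_{x,y}w(x,y)(\varphi(x)-\varphi(y))^2\ge M^{-4}(\operatorname{osc}\varphi)^2.$$
On $\Gamma$ we have $\alpha_{xy}\ge1/(16M^8)$, and off $\Gamma$ we have $h=0$. Hence, for real $\xi$,
$$\Lambda(\xi h)\le\sup_{q\ge0}\Big(2|\xi|M^6q-\frac{q^2}{32M^{12}}\Big)=32\,\xi^2M^{24}.$$
Lemma 5 with $\xi=\pm M^{-26}$ now gives
$$\mathbf P\Big(\Big|\int_0^th\,ds\Big|>\frac t{2M}\Big)\le2\exp\Big(M^2+\frac{32t}{M^{28}}-\frac t{2M^{27}}\Big)\le2e^{M^2-M^3/4}.$$

Finally, $Y=G(z)-\int_0^t\mathbf 1_{W_s=z}\,r(z,u_s)\,ds$ is a compensated sum of jumps of size at most $M^5$, occurring at rate at most 1. So $\mathbf Ee^{\xi Y}\le e^{\xi^2M^{10}t}$ for $|\xi|\le M^{-5}$. Taking $\xi=\pm M^{-13}$ shows that $|Y|\le t/(2M^2)$, except with probability $2e^{-M^{15}/4}$.

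The last two estimates give (5) for $x=z$. Their failure probabilities, summed over $z$, total less than $e^{-M}$. ∎

The link with flows is the following inequality. We have $d\,\alpha(d)\ge d_+-\frac14$ for all $d$. So for any flow $(a,c)$ with $a$ supported in $S$, and for *every* $u$,
$$\sum_{x,y\in S}a(x)p(x,y)\,d_{xy}\,\alpha(d_{xy})\ \ge\ \sum_{x,y}c(x,y)\,d_{xy}-\frac{|a|}4\ =\ \sum_{x,y}c(x,y)\,\theta(y)-\frac{|a|}4.\tag{7}$$
The counters cancel in the last step because $c$ is a circulation.

**Theorem 9.** *Run BACKCOUNT with a constant threshold $\theta>0$. Under (C1), with probability at least $1-3e^{-M}$,*
$$K_t/t\ \ge\ A(\pi)-N/\theta.$$
*Consequently, $\liminf_{t\to\infty}K_t/t\ge A(\pi)-N/\theta$ with probability 1.*

**Proof.** Let a kept click earn $d_{xy}(u)$, and let other clicks earn 0. On the event of Lemma 8, we have $\sum_xG(x)\le\theta K_t+(N-\frac12)t$ by (6). By (5), and by (7) with $a=\pi$,
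$$\sum_xG(x)\ge t\big(\theta A(\pi)-\tfrac14-\tfrac1M\big).$$
Comparing these gives the first claim. For the second, take $M=t^{1/30}$ and apply the Borel-Cantelli lemma along integer $t$. ∎

By Proposition 1(b), no strategy whose clicks have limiting distribution $\pi$ can beat this by more than $N/\theta$. With $\theta=N/\epsilon$, BACKCOUNT is thus within $\epsilon$ of optimal, while its error is still of order $1/t$.

We can now return to the model of Section 2, in which rejected pages also count. The following strengthens Theorem 7 of Feuerverger and Rosenthal (2002), and allows every $k$ that their proof allows.

**Corollary 10.** *Let $\mathcal X$ be finite, let $f>0$, and let $k>1/\min f$. Run BACKCOUNT with $S=\mathcal X$, $\pi=f$ and constant $\theta>0$. Before each click from $x$, idle until at least $kL_t(x)$ steps have been taken at $x$. Then with probability 1,*
$$\frac1n\#\{i<n:X_i=y\}=f(y)+O\Big(\frac{\log n}n\Big),\qquad y\in\mathcal X.$$

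**Proof.** By Theorem 6 and the Borel-Cantelli lemma, $L_s(y)=sf(y)+O(\log t)$ uniformly in $s\le t$. Put $\kappa=k\min f>1$. By Chernoff's bound for the Poisson process, each interval $[s,t]$ contains at most $\kappa(t-s)+O(\log t)$ clicks, uniformly in $s\le t$. Also, the gaps between clicks before time $t$ are $O(\log t)$.

At a click time $t$, at least $kL_t(y)$ steps have been taken at $y$. For the upper bound, let $s$ be the last time at which the user idled at $y$, or 0 if there is none. Each click accounts for at most one step at $y$, since clicks from $y$ to itself are kept. So the number of steps at $y$ is at most
$$kL_s(y)+1+\kappa(t-s)+O(\log t)\le kf(y)t+O(\log t).$$
This number is therefore $kf(y)t+O(\log t)$. Summing over $y$ gives $n=kt+O(\log t)$, and the bound on the gaps handles the intermediate $n$. ∎

## 7. How to Choose $\pi$ and $\theta$.

The strategy of Corollary 10 still idles often. To do better, the user should click less from pages whose links waste time at crowded pages. We arrange this by giving each page a click rate $a(x)$ and a price $g(x)$, and adjusting both between runs of BACKCOUNT. From now on $\mathcal X$ may be infinite, and $f$ may have zeros.

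The *adaptive BACKCOUNT strategy* works in stages $j=1,2,\ldots$. It maintains a set $S\subseteq\{1,\ldots,j\}$, initially $\{1\}$. (The rules of Section 3 make sense when $N=1$ too.) The pages outside $S$ are lumped into one page $*$, with $f(*)=f(\mathcal X\setminus S)$. Stage $j$ uses
$$T=j^{250},\qquad I=j^{200},\qquad\eta=j^{-100},$$
and keeps its variables in the intervals
$$j^{-3}\le a(x)\le f(x)+j^{-3}\quad(x\in S),\qquad0\le g(y)\le j\quad(y\in S\cup\{*\}).\tag{8}$$
They start at the left endpoints. The stage has two parts.

(A) Do the following $I$ times.

- Run BACKCOUNT on $S$, from the current page and with fresh counters, for time $t=|a|T$, using
$$\pi=a/|a|,\qquad\theta(y)=j^2\,(\beta_2+g(y)).$$
- Give each click from $x$ to $y$ the reward
$$\beta_1-g(x)-g(y)+j^{-2}\,d_{xy}(u)\,\mathbf 1_{\text{kept}}.\tag{9}$$
- At the end of the run, let $\gamma(x)=G(x)/(a(x)T)$, and let $T\lambda(y)$ be the number of steps taken at $y$ during the run.
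- Replace $a$ by $a+\eta\gamma$ and $g$ by $g+\eta(\lambda-f)$, truncating each coordinate to its interval in (8).

(B) Let $\bar\lambda$ be the average of the $I$ vectors $\lambda$. Make one more run. The first time that each $x\in S$ is credited in this run, idle there for $\lfloor IT(f(x)-\bar\lambda(x))_+\rfloor$ steps. The first time that page 1 is credited, also make a *survey*: click $j$ times, and then go back $j$ times. If an initial part of the survey stays in $\{1,\ldots,j\}$ and ends at page 1, add its pages to $S$ for the next stage.

This strategy is blind. Apart from the history stack, it stores a bounded number of real numbers for each page of $S$.

We say that stage $j$ is *prepared* if $S$ has at least two pages and is irreducible using only links of probability at least $j^{-4}$. Let $IT\bar s$ be the score gained during part (A).

**Lemma 11.** *There are absolute constants $C$ and $j_0$ with the following property. If stage $j\ge j_0$ is prepared, then with conditional probability at least $1-j^{-2}$, each of its runs makes at most $4T$ clicks and credits every page of $S$, and*
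$$\bar s-j\sum_{y\in S\cup\{*\}}\big(\bar\lambda(y)-f(y)\big)_+\ \ge\ \beta_1|a^\circ|+\beta_2|c^\circ|-\frac Cj\tag{10}$$
*for every feasible flow $(a^\circ,c^\circ)$ with $a^\circ$ supported in $S$.*

**Proof.** In each run we have $j^{-3}\le|a|\le2$, so $\pi_*\ge j^{-3}/2$ and $\Phi\ge j^{-7}$. Also $\bar\theta\le j^2(j+2)$ and $j^{247}\le t\le2j^{250}$. Hence (C1) holds with $M=j^8$, and Lemma 8 applies to the rewards (9). The number of clicks in a run is Poisson with mean at most $2T$. By a union bound, we may therefore assume that all $I+1$ runs satisfy the conclusions of Lemma 8 and make at most $4T$ clicks.

Index the runs in (A) by $i$, and let $Ts_i$ be the score gained in run $i$. Sum (9) over the clicks of that run. The price $g_i(y)$ cancels for kept clicks, so exactly one price is paid for each step taken. By (6), and since $N\le j$ and $t\le 2T$,
$$a_i\cdot\gamma_i\le s_i-g_i\cdot\lambda_i+2/j.\tag{11}$$

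Next let $v=\beta_1|a^\circ|+\beta_2|c^\circ|$, and let $a'=a^\circ+j^{-3}\mathbf 1_S$. Since $a^\circ\le f$, the vector $a'$ satisfies (8). Let $\lambda'$ be the load of the flow $(a',c^\circ)$. It exceeds $f$ by a total of at most $2j^{-2}$. By (7) and (9), for every $u$,
$$\sum_xa'(x)\,r(x,u)\ \ge\ \beta_1|a'|+\beta_2|c^\circ|-g_i\cdot\lambda'-\frac1{2j^2}\ \ge\ v-g_i\cdot f-O(1/j).$$
Since $\pi(x)t=a_i(x)T$, it follows from (5) that
$$a'\cdot\gamma_i\ge v-g_i\cdot f-O(1/j).\tag{12}$$

We now use the inequality of Zinkevich (2003). If $z_{i+1}$ is the projection of $z_i+\eta q_i$ onto a box containing $z$, then expanding $\|z_{i+1}-z\|^2\le\|z_i+\eta q_i-z\|^2$ and summing gives
$$\frac1I\sum_{i=1}^Iq_i\cdot(z-z_i)\le\frac{\|z-z_1\|^2}{2\eta I}+\frac\eta2\max_i\|q_i\|^2.\tag{13}$$
Our boxes have squared diameter $O(j^3)$. Also $\|\lambda_i-f\|\le9$, and $\|\gamma_i\|^2\le j(M^5+1)^2=O(j^{81})$ by (5). So the right side of (13) is $O(1/j)$ for both updates.

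Applying (13) to the click rates with $z=a'$, and using (11) and (12), we obtain
$$\bar s-\frac1I\sum_ig_i\cdot(\lambda_i-f)\ge v-O(1/j).$$
Applying (13) to the prices, with $z(y)=j$ where $\bar\lambda(y)>f(y)$ and $z(y)=0$ elsewhere, we obtain
$$\frac1I\sum_ig_i\cdot(\lambda_i-f)\ge j\sum_y\big(\bar\lambda(y)-f(y)\big)_+-O(1/j).$$
Adding these two inequalities gives (10). ∎

## 8. Optimality on Countable State Spaces.

Lemma 11 compares our strategy with finitely supported flows. We check that these are enough.

**Lemma 12.** *The supremum defining $V$ is unchanged if $a$ is required to have finite support.*

**Proof.** Let $(a,c)$ be feasible. We first note that $c$ is a countable sum of multiples of directed cycles. To see this, list all cycles, and subtract the largest possible multiple of each in turn. The remainder is a summable circulation whose support contains no cycle. If it were non-zero, it would define a stationary Markov chain which never returns to any state, and this is impossible.

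Fix an integer $m$, and put $\epsilon=1/m$ and $E_0=\emptyset$. Choose inductively finite partial sums $c^1\le\cdots\le c^m$ of the cycle decomposition, and finite sets $E_1\subseteq\cdots\subseteq E_m\subseteq\{a>0\}$, with $c^i$ supported on $E_i\times E_i$. We require that $|c-c^1|\le\epsilon$, that $a(\mathcal X\setminus E_1)\le\epsilon$, and that
$$\sum_x(c-c^i)(x,y)\le\epsilon f(y),\qquad y\in E_{i-1}.$$
This is possible because $f\ge a>0$ on the finite set $E_{i-1}$.

Note that $\sum_xc(x,y)\le a(y)\le f(y)$. Hence the flow $(a\mathbf 1_{E_i},c^i)$ has load at most $(1+\epsilon)f$ on $E_{i-1}$, at most $2f$ on $E_i\setminus E_{i-1}$, and at most $f$ off $E_i$. The average of these $m$ flows thus has load at most $(1+2\epsilon)f$. Dividing it by $1+2\epsilon$ gives a finitely supported feasible flow, whose two masses are within $O(\epsilon)$ of $|a|$ and $|c|$. ∎

We can now prove our main result.

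**Theorem 13.** *Let $\mathcal X$ be finite or countable, and let $f$ be any probability function on $\mathcal X$. For every irreducible $p$, the adaptive BACKCOUNT strategy, which does not depend on $p$, achieves $f$ and satisfies*
$$\lim_{n\to\infty}\sigma_n/n=V$$
*with probability 1. No strategy which achieves $f$ does better, even if it knows $p$.*

**Proof.** The survey in stage $j$ uses a link within $\{1,\ldots,j\}$ of probability less than $j^{-4}$ with probability at most $j\cdot j\cdot j^{-4}=j^{-2}$. So only finitely many surveys do this, and the finitely many links they use have fixed positive probabilities. Since $S$ is a union of surveyed closed paths through page 1, every sufficiently late stage is either prepared or has $S=\{1\}$.

By Lemma 11 and the Borel-Cantelli lemma, the conclusions of that lemma hold in all but finitely many prepared stages. In particular, every late stage includes a survey. Each page lies on some closed path through page 1, and every late survey begins with that path with the same positive probability. Hence $S\uparrow\mathcal X$ with probability 1, and all late stages are prepared.

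In late stages we have $|\bar s|\le16$. So (10), applied to the zero flow, gives $\sum_y(\bar\lambda(y)-f(y))_+=O(1/j)$. Part (A) and the idling in part (B) together take $IT\max[f(x),\bar\lambda(x)]$ steps at each $x\in S$, up to rounding. They take $IT\bar\lambda(*)$ steps outside $S$. The rest of the stage takes $O(T)$ steps. Since $f(*)\to0$, the vector of step counts in stage $j$, divided by $IT$, tends to $f$ in $\ell^1$.

In particular, stage $j$ lasts $(1+o(1))\,j^{450}$ steps, which is negligible compared with the total length of the earlier stages. It follows that $f$ is achieved.

The score gained in stage $j$ is $IT(\bar s+o(1))$. Every finitely supported feasible flow is eventually supported in $S$. So $\liminf_j\bar s\ge V$, by (10) and Lemma 12. Since the score changes by a bounded amount at each step, we conclude that $\liminf\sigma_n/n\ge V$. Proposition 1(a) gives the matching upper bound, and also the final assertion. ∎

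**Remark.** With $(\beta_1,\beta_2)=(2,-1)$, Theorem 13 says that the least possible fraction of idle steps is exactly $1-V$. The proof of Proposition 1, applied to our strategy, shows that the supremum $V$ is attained. The total load of a flow is $2|a|-|c|$. Hence $f$ can be achieved with a vanishing fraction of idle steps if and only if $f$ is the load of some flow.

## 9. Summary and Extensions.

We set out to achieve a prescribed limiting distribution with the back button, when the chain is unknown and its links may be one-way.

For finite spaces, we showed that one counter per page can replace the Hastings ratio. The BACKCOUNT algorithm has an exact stationary distribution (Theorem 4), an error of order $1/t$ (Theorem 6), and a nearly optimal acceptance rate (Theorem 9). Among blind shallow strategies, memory proportional to the number of pages is necessary to avoid exponential delay (Proposition 7).

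For countable spaces, we identified the best possible efficiency and showed that a blind strategy attains it (Theorem 13). No positivity or tail condition on $f$ is needed.

Several questions remain. The bound of Theorem 6 is sharp in $N/\Phi$ up to logarithms. However, the exponents in Sections 6 and 7 are very large, so Theorem 13 should be read as an asymptotic result. It would be useful to know how quickly the optimal efficiency can really be approached. We also do not know whether the click rates and prices can be updated continuously while keeping an exact stationary distribution. Finally, the counters rely on pages being revisited, so continuous state spaces would need a different idea.

## REFERENCES

Amit, D.J., Parisi, G., and Peliti, L. (1983), Asymptotic behavior of the "true" self-avoiding walk. Phys. Rev. B **27**, 1635–1645.

Bierkens, J. (2016), Non-reversible Metropolis-Hastings. Stat. Comput. **26**, 1213–1228.

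Cheung, W.C. (2019), Regret minimization for reinforcement learning with vectorial feedback and complex objectives. Advances in Neural Information Processing Systems **32**.

Derman, C. (1970), *Finite State Markovian Decision Processes.* Academic Press, New York.

Ding, Q. and Anantharam, V. (2026), True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

Doshi, V., Hu, J., and Eun, D.Y. (2023), Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. arXiv:2305.05097.

Dueck, G. and Scheuer, T. (1990), Threshold accepting: a general purpose optimization algorithm appearing superior to simulated annealing. J. Comput. Phys. **90**, 161–175.

Eberle, A. and Lörler, F. (2025), Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo. arXiv:2511.23453.

Engel, K.-J. and Nagel, R. (2000), *One-Parameter Semigroups for Linear Evolution Equations.* Springer, New York.

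Fagin, R., Karlin, A.R., Kleinberg, J., Raghavan, P., Rajagopalan, S., Rubinfeld, R., Sudan, M., and Tomkins, A. (2001), Random walks with "back buttons". Ann. Appl. Probab. **11**, 810–862.

Feuerverger, A. and Rosenthal, J.S. (2002), Strategies for using the back button when browsing the Web. Manuscript, University of Toronto.

Hastings, W.K. (1970), Monte Carlo sampling methods using Markov chains and their applications. Biometrika **57**, 97–109.

Horváth, I., Tóth, B., and Vető, B. (2012), Diffusive limits for "true" (or myopic) self-avoiding random walks and self-repellent Brownian polymers in $d\ge3$. Probab. Theory Related Fields **153**, 691–726.

Hu, J., Ma, Y.-T., and Eun, D.Y. (2025), Beyond self-repellent kernels: history-driven target towards efficient nonlinear MCMC on general graphs. arXiv:2505.18300.

Kanoria, Y. and Qian, P. (2020), Blind dynamic resource allocation in closed networks via mirror backpressure. Proc. 21st ACM Conference on Economics and Computation.

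Lee, C.-H., Kang, M., and Eun, D.Y. (2019), Non-Markovian Monte Carlo on directed graphs. arXiv:1902.00180.

Metropolis, N., Rosenbluth, A., Rosenbluth, M., Teller, A., and Teller, E. (1953), Equation of state calculations by fast computing machines. J. Chem. Phys. **21**, 1087–1092.

Michel, M., Kapfer, S.C., and Krauth, W. (2014), Generalized event-chain Monte Carlo: constructing rejection-free global-balance algorithms from infinitesimal steps. J. Chem. Phys. **140**, 054116.

Wang, F. and Landau, D.P. (2001), Efficient, multiple-range random walk algorithm to calculate the density of states. Phys. Rev. Lett. **86**, 2050–2053.

Wu, L. (2000), A deviation inequality for non-reversible Markov processes. Ann. Inst. H. Poincaré Probab. Statist. **36**, 435–445.

Zinkevich, M. (2003), Online convex programming and generalized infinitesimal gradient ascent. Proc. 20th International Conference on Machine Learning, 928–936.
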